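# Factorizing Group Comparisons: A Birthday Law for the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a latent factor model can predict games between teams of $L$ players. Suppose the true interaction matrix has at most $p$ positive and $r\ge1$ negative eigenvalues, and the model has dimension $k\ge p$. Put $m=1+\lfloor (k-p)/r\rfloor$, and let $q$ be the probability that $L$ people have distinct birthdays in a year of $m$ days. We consider the error of the best factor model, in the worst case over league sizes, true scores and game distributions. For score differences under the truncated absolute loss, this error is exactly $1-q^2$. For predicting the winner with $L\ge3$, it is $(1-o(1))(1-q^2)/2$ as $L+m\to\infty$, and it equals that of a coin toss if and only if $k<p+r(L-1)$. The lower bounds use compactness and give no bound on the league size.

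## 1 Introduction

In team games, the value of a player depends on the teammates. Some similar players reinforce each other, while others compete for the same role. Li et al. [1] describe both effects by a matrix $M$ of pairwise interactions. For large leagues they propose Factorization HOI, which sets $M_{jl}=\langle v_j,v_l\rangle$ with $v_j\in\mathbb R^k$. Their risk bounds concern a nuclear norm ball, which also contains matrices with negative eigenvalues. A Gram matrix has none.

How far can guarantees for the ball be carried over to the factor model? Positive semidefiniteness alone does not settle this. Games do not reveal the diagonal of $M$, and a model may give up on a few pairs in order to fit all the others. A model that only predicts winners need not reproduce the scores at all.

We show that the answer is governed by the birthday problem. Our contributions, all in the worst case over leagues and game distributions, are as follows:

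- For score differences, we find the exact approximation error under the truncated absolute loss. A random colouring of the players is optimal.
- For winners and $L\ge3$, we show that the same colouring is optimal up to a factor $1+o(1)$ as $L+m\to\infty$. In particular, error $\epsilon\to0$ takes dimension $p+(1+o(1))\,r\binom L2/\epsilon$.
- For $L\ge3$, we find the exact dimension, $p+r(L-1)$, at which any uniform advantage over guessing becomes possible.

These errors remain with unlimited data and computation. A signed factorization of dimension $p+r$ has no approximation error.

## 2 Problem Setting

A league has $n$ players, a team is a set of $L\ge2$ players, and a game is a pair $(I,J)$ of disjoint teams. A *factor model* of dimension $k$ assigns the score

$$s(I)=\sum_{j\in I}w_j+\sum_{\{j,l\}\subset I}\langle v_j,v_l\rangle,\qquad v_j\in\mathbb R^k. \tag{1}$$

Summing over all ordered pairs, as in [1], gives the same class after rescaling $v$ and moving the diagonal into $w$. The true interaction matrix has at most $p$ positive and $r\ge1$ negative eigenvalues. With $d=p+r$ and $\Sigma=\mathrm{diag}(I_p,-I_r)$, the true score is therefore

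$$s^*(I)=\sum_{j\in I}a_j+\sum_{\{j,l\}\subset I}b_j^T\Sigma b_l,\qquad b_j\in\mathbb R^d. \tag{2}$$

Write $f=s(I)-s(J)$ and $f^*=s^*(I)-s^*(J)$. For a distribution on games, define

$$R_\ell=\mathbb E\min\{|f-f^*|,1\},\qquad R=\tfrac12\big(1-\mathbb E[\operatorname{sgn}f\cdot\operatorname{sgn}f^*]\big).$$

The first risk uses a bounded Lipschitz loss, the type of loss analysed in [1]. The second is the Kendall's tau risk, which we use only for distributions without true draws. We call $1-2R$ the *advantage*.

Let $\mathcal E_\ell=\sup\inf R_\ell$ and $\mathcal E=\sup\inf R$. The infimum is over factor models of dimension $k$. The supremum is over $n$, the true score (2) and the game distribution. Throughout, $k\ge p$ and

$$m=1+\Big\lfloor\frac{k-p}{r}\Big\rfloor,\qquad q_j=\prod_{i=0}^{j-1}\Big(1-\frac im\Big),\qquad q=q_L .$$

## 3 Related Work

**Factorization machines.** Model (1) is a factorization machine [2] on team indicators. Blondel et al. [3] give a formulation without the semidefinite constraint, and Lin et al. [4] discuss the drawbacks of that constraint. Okuno et al. [5] show that inner products with bias terms are conditionally positive definite and can approximate all such kernels. Their notion of approximation is uniform, so it does not allow a model to sacrifice some pairs.

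**Ordinal embeddings.** Preserving every comparison of distances among $n$ points can require dimension $\Omega(n)$; see Bilu and Linial [6]. Closest to our work, Arvanitakis et al. [7] construct triplet comparisons realizable in dimension $D$ on which dimension $c\epsilon^2D$ gives accuracy at most $1/2+\epsilon$. That collapse occurs below the true dimension. Ours, for $p=0$, is complete for all dimensions below $L-1$ times the true rank, and we determine the curve beyond that point asymptotically.

**Techniques.** Our construction combines colour coding [8] with the simplex vectors used in vector colouring [9]. The lower bounds use Zykov's theorem [10], ultraproducts in the manner of Elek and Szegedy [11], the self-correction argument of Blum, Luby and Rubinfeld [12], and Kaufman's Fourier method for projections [13].

## 4 Imitating Negative Interactions

Let $z_1,\dots,z_m\in\mathbb R^{m-1}$ form a regular simplex, with $\langle z_c,z_{c'}\rangle=m\mathbf 1[c=c']-1$. Split $b_j=(b_j^+,b_j^-)\in\mathbb R^p\times\mathbb R^r$. Give each player an independent uniform colour $\chi(j)\in[m]$, choose a shift $g\in\mathbb R^r$, and set

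$$v_j=\big(b_j^+,\ z_{\chi(j)}\otimes(b_j^-+g)\big),\qquad w_j=a_j+(L-1)\big(\langle g,b_j^-\rangle+\tfrac12\|g\|^2\big).$$

This model has dimension $p+r(m-1)\le k$. Expanding (1) gives

$$s(I)=s^*(I)+m\sum_{\{j,l\}\subset I:\ \chi(j)=\chi(l)}\langle b_j^-+g,\ b_l^-+g\rangle. \tag{3}$$

A team whose colours are distinct is scored exactly. A large shift with a random sign turns every other game into a fair coin toss.

**Lemma 1.** *For all $L\ge2$, we have $\mathcal E_\ell\le1-q^2$ and $\mathcal E\le\frac12(1-q^2)$.*

## 5 Approximation Analysis: How Many Dimensions Do We Need?

We first consider score differences. All proofs are in the appendix.

**Theorem 1. (Exact error for score differences).** *For all $L\ge2$,*

$$\mathcal E_\ell=1-q^2 .$$

*The value is the same if the supremum is restricted to uniformly random games.*

Predicting the winner is easier, since only a sign is required. On evenly matched games, however, the model gains little more than a free guess.

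**Theorem 2. (Kendall's tau error).** *Let $L\ge3$.*

1. *$\mathcal E=\frac12$ if and only if $k<p+r(L-1)$.*
2. *For all $k\ge p$,*
$$\max\Big\{\frac{1-q}{8},\ \big(1-2^{-(L-1)/2}\big)\frac{1-q_{L-1}^2}{2}\Big\}\le\mathcal E\le\frac{1-q^2}{2}.$$
3. *$\mathcal E=(1-o(1))\,\frac12(1-q^2)$ as $L+m\to\infty$, uniformly in $p$ and $r$.*

**Corollary 1.** *Fix $\epsilon_0<\frac12$, and let $L\ge3$ and $0<\epsilon\le\epsilon_0$. As $L/\epsilon\to\infty$, the least $k\ge p$ with $\mathcal E\le\epsilon$ is*

$$p+(1+o(1))\,\frac{rL(L-1)}{\ln\frac1{1-2\epsilon}} .$$

For example, take five-player teams, $p=0$, $r=1$ and $k=10$. Then $\mathcal E_\ell\approx0.88$, and $\mathcal E$ lies between $0.26$ and $0.45$.

Rescaling $s^*$ does not change any winner, so the hard instances of Theorem 2 fit inside any positive norm bounds of the kind used in [1]. Hence a distribution-free Kendall's tau guarantee for Factorization HOI that covers (2) for all $n$ must contain an additive term of at least $\mathcal E$. Conversely, the factor class has VC dimension $O(n(k+1))$ [14]. Minimizing the training error on $T$ clean games therefore gives expected risk at most $\mathcal E+O(\sqrt{n(k+1)/T})$.

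The hard leagues must have $n>k+1$, since otherwise $M-\lambda_{\min}(M)I$ is an exact factorization. We obtain no upper bound on their size.

## 6 Conclusions

In the worst case, a positive direction of the interaction matrix costs one latent dimension. For $L\ge3$ and small winner error $\epsilon$, a negative direction costs about $\binom L2/\epsilon$. We do not know whether $\mathcal E=\frac12(1-q^2)$ holds exactly for all $m\ge L$. An effective bound on the league size is also open.

## 7 Appendix: Proofs

### 7.1 Proof of Lemma 1

The two teams are disjoint, so with probability $q^2$ neither repeats a colour. Then $f=f^*$ by (3). Averaging over colourings gives the first bound.

For the second bound, perturb the first coordinates of the $b_j^-$ so that they are linearly independent over $\mathbb Q$. A small perturbation changes no winner in the support of the distribution. With $g=(\lambda,0,\dots,0)$, equation (3) gives

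$$f=f^*+m(\lambda^2N+\lambda B+C).$$

Here $N,B,C$ do not depend on $\lambda$, and $N$ is the number of monochromatic pairs in $I$ minus the number in $J$. If any such pair exists, $B$ is a nontrivial integer combination of the perturbed coordinates, so $B\ne0$.

Take $|\lambda|$ large and give $\lambda$ a uniform sign. If $N\neq0$, the prediction is $\operatorname{sgn}N$, which has a symmetric law. If $N=0$ but a monochromatic pair exists, the prediction is $\operatorname{sgn}(\lambda B)$, which is also symmetric. Every game is thus mispredicted with probability $\frac12(1-q^2)$, and some realization has at most this risk. ∎

### 7.2 The Hard Leagues and Their Limit

Fix $\Lambda\ge1$ and $0<\kappa\le\frac12$. A player is a triple $x=(a,b,e)$ with independent uniform coordinates, where $b\in[0,\sqrt{\kappa/d}/L]^d$ and $e\in[0,1]$. A random team consists of $L$ independent players. The first draws $a$ from $[0,\Lambda]$, and the others draw it from $[0,1]$. Members $2,\dots,L$ are called *ordinary*, and so is the first if $\Lambda=1$.

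The true score is (2). Its interaction term is at most $\kappa$ in absolute value, and it ignores $e$. A factor model is now a pair of Borel maps $w(x)$, $v(x)$. Finite leagues will be obtained by rounding $(a,b)$ to a grid.

Given a sequence of factor models $s_\nu$, we take limits along a fixed nonprincipal ultrafilter. Sequences of reals become elements of the ordered field $\mathbb K$ of hyperreals. We write $\mathrm{st}$ for the limit in $[-\infty,\infty]$. An element is *finite* if its limit is finite, and is $o(1)$ if its limit is zero. Sequences of players become limit players, and (1) and (2) hold over $\mathbb K$. The *level* of a team is $t=\mathrm{st}(s^*)$.

We use four facts. The first two are the theorems of Loeb and Keisler [15].

**(F1)** Tuples of limit players carry a countably additive probability measure $P$. A sequence of Borel sets $A_\nu$ defines a set of measure $\lim P(A_\nu)$. In particular, the standard parts of the coordinates have their original joint law.

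**(F2)** Fubini's theorem holds for these measures, for every splitting of a tuple into two parts.

**(F3)** Let $W$ be a set of $j$-tuples, of players or of blocks of players. If we draw $N$ independent copies of each coordinate, all $N^j$ transversals lie in $W$ with probability at least $P(W)^{N^j}$. This is Jensen's inequality applied in each coordinate.

**(F4)** Let $Z$ be defined by random variables $Z_\nu$ with atomless laws, and let $P'\ll P$ be a probability measure. Then $P'(Z\le\beta)$, for $\beta\in\mathbb K$, takes every value in $(0,1)$. Indeed, the $\gamma$-quantiles of the $Z_\nu$ give nested sets of $P$-measure $\gamma$, whose $P'$-measure is continuous in $\gamma$.

For $\alpha,\beta\in\mathbb K$ with $\alpha>0$, define the *strip*

$$S(\alpha,\beta)=\{I:\ s(I)=\beta+\alpha(s^*(I)+o(1))\}.$$

Since $s^*$ is bounded, the strip is unchanged when $\alpha$ is multiplied by $1+o(1)$.

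A countable family of strips with a common slope $\alpha$ defines a graph on ordinary players. Two players are adjacent if, when they are placed in the last two positions, a random completion of the team lies in one of the strips with positive probability. By (F2) and symmetry, the ordinary members of almost every team in these strips form a clique.

### 7.3 Proof of Theorem 1

We need the following classical bounds. Their versions for measurable graphs follow from the finite versions by sampling vertices.

**Lemma 2. (Zykov [10]; Kruskal–Katona, see [16]).** *Let $\sigma$ be the probability that $j\ge2$ independent vertices form a clique. If $m+1$ independent vertices almost never form a clique, then $\sigma\le q_j$. If the edge density is $\pi$, then $\sigma\le\pi^{j/2}$.*

**Lemma 3. (Graphs of strips).** *In the graph of a countable family of strips with slope $\alpha>0$, cliques of size $m+1$ have measure zero. If the graphs of two families with slopes $\alpha,\alpha'$ share a set of edges of positive measure, then $\alpha'/\alpha=1+o(1)$.*

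**Proof (of Lemma 3).** Suppose that cliques $(x_0,\dots,x_m)$ have positive measure. Complete each pair to a team independently. With positive probability, all the completed teams lie in strips. By countable additivity and (F2), we can fix one strip and one completion for each pair of indices, so that the tuples for which all these choices work still have positive measure.

By (F3), there are players $x_i^0,\dots,x_i^d$ for each $i$ such that every transversal works. Almost surely, the standard parts of their $b$-coordinates are affinely independent for each $i$. Let $B_i$ and $V_i$ have the columns $b(x_i^h)-b(x_i^0)$ and $v(x_i^h)-v(x_i^0)$, for $1\le h\le d$. Then $B_i^{-1}$ has finite entries.

Take mixed differences of the strip equation in two players, with the completion fixed. Everything except their interaction cancels, and we get

$$V_i^TV_j=\alpha\big(B_i^T\Sigma B_j+o(1)\big)\qquad(i\ne j). \tag{4}$$

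Thus the $k\times d$ matrices $A_i=\alpha^{-1/2}V_iB_i^{-1}$ satisfy $A_i^TA_j=\Sigma+o(1)$ for $i\neq j$.

Let $E$ consist of the last $r$ columns of $I_d$, and put $N=[A_2E,\dots,A_mE]$. Consider the square matrix $[A_0,N]^T[A_1,N]$, of order $d+r(m-1)=p+rm$. Its blocks are as follows:

- The upper left block is $\Sigma+o(1)$.
- The other blocks of the first row are $-E+o(1)$, and those of the first column are $-E^T+o(1)$.
- The remaining off-diagonal blocks are $-I_r+o(1)$.
- The remaining diagonal blocks are $D_i=E^TA_i^TA_iE\succeq0$, which need not be finite.

Since $E^T\Sigma^{-1}E=-I_r$, the Schur complement of the upper left block is $\mathrm{diag}(D_i+I_r)+o(1)$. Its quadratic form is positive definite, so the whole matrix is nonsingular. Hence $k\ge p+rm$, which contradicts the definition of $m$.

For the second claim, use two indices $0,1$, and fix one strip and one completion from each family. The same argument gives (4) for both $\alpha$ and $\alpha'$, with the same matrices. The standard part of $B_0^T\Sigma B_1$ is nonzero, so $\alpha'/\alpha=1+o(1)$. ∎

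**Proof (of Theorem 1).** Let $\mathcal E'_\ell\le\mathcal E_\ell$ be the supremum over uniformly random games. Take $\Lambda=1$ and the true score $\nu s^*$. Round to a uniform grid so fine that scores change by at most $1/\nu$, and that $2L$ independent players are distinct with probability at least $1-1/\nu$.

This finite league has a model of risk at most $\mathcal E'_\ell+1/\nu$ on uniform games. Extend it as a step function and divide its score by $\nu$ to obtain $s_\nu$. For independent teams,

$$P(|f_\nu-f^*|\le1/\nu)\ge1-\mathcal E'_\ell-O(1/\nu).$$

In the limit, two independent teams lie in a common strip $S(1,\beta)$ with probability at least $1-\mathcal E'_\ell$. Distinct strips of slope $1$ are disjoint, so only countably many, say $S_i$, have positive measure. By (F2), Lemma 3 and Lemma 2,

$$1-\mathcal E'_\ell\le\sum_iP(S_i)^2\le P\Big(\bigcup_iS_i\Big)^2\le q^2.$$

Lemma 1 gives the matching upper bound. ∎

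### 7.4 Proof of Theorem 2

We now use evenly matched games. Divide the real line into bins of length $1/\nu$. Draw a team $I$, then draw $J$ from the team law conditioned on $s^*(J)$ lying in the same bin as $s^*(I)$.

This law is absolutely continuous with respect to the law of two independent teams. So on a fine enough grid, with probability at least $1-1/\nu$, rounding leaves the players distinct and the winner unchanged. Conditioning on that event gives a finite instance, which has a model of risk at most $\mathcal E+1/\nu$.

Extend this model as a step function of $(a,b)$, and add a small positive multiple of $e$ to $w$. The addition breaks ties fairly and changes the risk by arbitrarily little. We obtain models $s_\nu$ whose limiting advantage satisfies

$$\mathrm{Adv}\ge1-2\mathcal E. \tag{5}$$

Because of $e$, each $s_\nu-\alpha s^*$ has an atomless law, and so does $f_\nu/f^*$ for two independent teams.

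A *cut* is a set of teams $\{s-\alpha s^*>\beta\}$ with $\alpha,\beta\in\mathbb K$ and $\alpha\le0$. A set $\mathcal T$ of positive measure is *thin* if the indicator of each cut agrees almost everywhere on $\mathcal T$ with a Borel function of $t$. The next two lemmas are proved in Sections 7.5 and 7.6.

**Lemma 4. (Only thin sets give an advantage).** *There are countably many disjoint thin sets $\mathcal T_i$ such that $\mathrm{Adv}\le\sum_i\mathbb E\big[P(\mathcal T_i\mid t)^2\big]$.*

**Lemma 5. (Thin sets meet strips).** *Let $L\ge3$. Every thin set $\mathcal T$ has a subset $\mathcal T\cap\{t\in A\}$ of positive measure that lies, up to a null set, in a strip of positive slope.*

**Proof (of Theorem 2).** By Lemma 5 and exhaustion, we can split each $\mathcal T_i$ according to level into countably many pieces, each lying in a strip up to a null set. This does not change the sum in Lemma 4. Group the pieces whose slopes agree up to a factor $1+o(1)$.

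Let $G_1,G_2,\dots$ be the graphs of the groups, with edge densities $\pi_1\ge\pi_2\ge\cdots$, adding empty graphs if needed. Let $K_j$ be the event that the ordinary members form a clique in $G_j$. Then

$$\mathrm{Adv}\le\sum_j\mathbb E\big[P(K_j\mid t)^2\big]. \tag{6}$$

By Lemma 3, the graphs are disjoint up to null sets, and hence so are the $K_j$. In particular $\sum_j\pi_j\le1$, and $\pi_j\le\frac12$ for $j\ge2$.

*Large $\Lambda$.* Given the ordinary members, $t$ has density $1/\Lambda$ on $[L,\Lambda-1]$. So $P(K_j\mid t)$ equals $\sigma_j:=P(K_j)$ on that interval, and

$$\mathrm{Adv}\le\sum_j\sigma_j^2+\frac{L+1}{\Lambda}.$$

Lemmas 2 and 3 give $\sigma_1\le q_{L-1}$, and $\sigma_j\le2^{-(L-1)/2}$ for $j\ge2$. Therefore

$$1-\sum_j\sigma_j^2\ge1-\sigma_1^2-2^{-(L-1)/2}(1-\sigma_1)\ge\big(1-2^{-(L-1)/2}\big)(1-q_{L-1}^2).$$

Letting $\Lambda\to\infty$ and using (5) proves the second lower bound of part 2.

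*The case $\Lambda=1$.* Now all $L$ members are ordinary, so $P(K_j)\le q$. The condition $k<p+r(L-1)$ is equivalent to $m<L$, that is, to $q=0$. In this case (6) gives $\mathrm{Adv}\le0$. Together with Lemma 1, this proves part 1.

In general, put $u=1-P(K_1)$, so that $u\ge1-q$ and $u\ge1-\pi_1$. Since $L\ge3$,

$$\sum_{j\ge2}P(K_j)\le\sum_{j\ge2}\pi_j^{3/2}\le u\sqrt{\min\{u,1/2\}}. \tag{7}$$

Bounding each term of (6) by $P(K_j)$ gives $1-\mathrm{Adv}\ge u/4$. This completes part 2.

*Proof of part 3.* Keep $\Lambda=1$ and let $D(t)=P(K_1^c\mid t)$. By (6) and (7),

$$1-\mathrm{Adv}\ge2u-\mathbb E D^2-u^{3/2}.$$

Let $\varphi$ be the density of $t$. Given any two members, $t$ has density at most $1$, because a third member contributes a uniform $a$. A union bound over pairs gives $D\varphi\le\binom L2u$.

The support of $\varphi$ lies in $[-\kappa,L+\kappa]$. On $[2\kappa,L-2\kappa]$ we have $\varphi\ge c_{L,\kappa}>0$, where $c_{L,\kappa}$ is the minimum on $[\kappa,L-\kappa]$ of the density of a sum of $L$ uniform variables. Treating the two ends and the middle separately,

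$$\mathbb ED^2\le\binom L2u\,\big(6\kappa+u/c_{L,\kappa}\big).$$

Given $\gamma\in(0,1)$, choose $\kappa$ with $6\kappa\binom L2=\gamma$. Then $1-\mathrm{Adv}\ge2(1-\gamma)u$ whenever $u$ is at most some $u_0(L,\gamma)>0$. Otherwise $1-\mathrm{Adv}\ge u_0/4$. Hence

$$\mathcal E\ge\min\{(1-\gamma)(1-q),\ u_0/8\}.$$

Since $\frac12(1-q^2)\le1-q\le\binom L2/m$, this proves part 3 for each fixed $L$, uniformly in $p$ and $r$.

Finally, delete a random member from each of two randomly coloured teams. A given monochromatic pair survives with probability $1-2/L$, so

$$1-q_{L-1}^2\ge(1-2/L)(1-q^2).$$

Part 2 now gives part 3 as $L\to\infty$, uniformly in $m,p,r$. The two statements together cover $L+m\to\infty$. ∎

### 7.5 Proof of Lemma 4

*Step 1: compactness of densities.* Let $A=(A_\nu)$ be a Boolean combination of finitely many cuts, and let $\varphi_\nu$ be the density of the measure $P(A_\nu,\ s^*\in\cdot)$. We show that $\{\varphi_\nu\}$ is precompact in $L^1$. Constants in this step do not depend on $\nu$.

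Fix members $2,\dots,L$ and call them $z$. The section of $A_\nu$ at $z$ is a Boolean combination of a fixed number of halfspaces in the vector $(a,b,w,v)$ of the first player. These sections have bounded VC dimension. By Dudley's covering bound [17], for every $\eta>0$ there are $N(\eta)$ sets such that every section is within measure $\eta$ of one of them. The number $N(\eta)$ does not depend on $\nu$.

Let $B$ be one of these sets, and let $\psi$ be the density of $(a_1,b_1)$ on the event $B$. Then $\|\psi\|_2\le C$. We have

$$s^*=a_1+\langle b_1,\zeta\rangle+c(z),\qquad\zeta=\Sigma(b_2+\dots+b_L),$$

and $\zeta$ has a bounded density. Given $z$, the density $\psi_z$ of $s^*$ on $B$ satisfies $|\hat\psi_z(\xi)|=|\hat\psi(\xi,\xi\zeta)|$. A change of variables and Plancherel's theorem give

$$\mathbb E_z\int|\xi|^d\,|\hat\psi_z(\xi)|^2\,d\xi\le C\|\psi\|_2^2 .$$

Use $|e^{i\xi h}-1|^2\le2|\xi h|$, together with $|\hat\psi_z|\le1$ on $|\xi|\le1$. This yields $\mathbb E_z\|\psi_z(\cdot+h)-\psi_z\|_2^2\le C|h|$. All supports are bounded, so

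$$\|\varphi_\nu(\cdot+h)-\varphi_\nu\|_1\le2\eta+CN(\eta)\sqrt{|h|}.$$

Precompactness follows from the Kolmogorov–Riesz criterion. Consequently $\theta_{A,\nu}=P(A_\nu\mid s^*=\cdot)$ converges along the ultrafilter, in $L^1$ of the law of $s^*$. Testing against continuous functions identifies the limit as $\theta_A=P(A\mid t=\cdot)$.

*Step 2: finitely many cuts.* A finite family of cuts partitions the teams into cells. In the $\nu$-th game distribution, let $\tau=s^*(I)$ and $\tau'=s^*(J)$. These variables are exchangeable, each has the law of $s^*$, and $|\tau-\tau'|\le1/\nu$. By Step 1 and approximation of $\theta_A$ by continuous functions, every cell $A$ satisfies

$$\mathbb E|\theta_{A,\nu}(\tau)-\theta_{A,\nu}(\tau')|\to0. \tag{8}$$

Suppose a cut contains the cell $A$ and misses the cell $A'$. If $I\in A$ and $J\in A'$, then $f>\alpha f^*$. Since $\alpha\le0$, the inequality $f^*<0$ forces $f>0$. Thus $\operatorname{sgn}f\operatorname{sgn}f^*\le\operatorname{sgn}f^*$, and these games contribute at most

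$$\mathbb E\big[\theta_{A,\nu}(\tau)\,\theta_{A',\nu}(\tau')\operatorname{sgn}(\tau-\tau')\big]$$

to the advantage. Exchanging $\tau$ and $\tau'$ and using (8) shows that this tends to zero. Games with $I\in A'$ and $J\in A$ make the same contribution.

Games with both teams in $A$ contribute at most their probability, which tends to $\mathbb E\,\theta_A(t)^2$. Hence $\mathrm{Adv}\le\sum_A\mathbb E\,\theta_A(t)^2$.

*Step 3: an optimal family.* For a countable family $\mathcal F$ of cuts, let $Y\in\{0,1\}^{\mathcal F}$ record membership, and put

$$c(\mathcal F)=\mathbb E\sum_yP(Y=y\mid t)^2 .$$

This is the probability that two copies of $Y$, independent given $t$, agree. It is the decreasing limit of its values on finite subfamilies, so $\mathrm{Adv}\le c(\mathcal F)$. The union of a minimizing sequence of families minimizes $c$. Fix such a minimizer.

The Borel set $\{(t,y):P(Y=y\mid t)>0\}$ has countable sections. By the Lusin–Novikov theorem [18], it is a countable disjoint union of graphs of partial Borel functions of $t$. Let the $\mathcal T_i$ be their preimages under $(t,Y)$, omitting null ones. Then $c(\mathcal F)=\sum_i\mathbb E[P(\mathcal T_i\mid t)^2]$.

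Suppose some cut had conditional probability strictly between $0$ and $1$, given $t$ and $\mathcal T_i$, on a set of positive measure. Adding it to $\mathcal F$ would lower $c$. So every $\mathcal T_i$ is thin. ∎

### 7.6 Proof of Lemma 5

Here $C$ denotes absolute constants, and $\eta>0$ is a sufficiently small absolute constant.

*Step 1: cubes.* Split the positions into the blocks $\{1\}$, $\{2\}$ and $\{3,\dots,L\}$. Two independent draws for each block give eight teams $I_\omega$, indexed by $\omega\in\{0,1\}^3$. Put $\varepsilon_\omega=(-1)^{\omega_1+\omega_2+\omega_3}$. Each term of (1) or (2) involves at most two blocks, so

$$\sum_\omega\varepsilon_\omega s(I_\omega)=\sum_\omega\varepsilon_\omega s^*(I_\omega)=0. \tag{9}$$

The vector of levels $(t_\omega)$ has a density on the hyperplane $\sum\varepsilon_\omega t_\omega=0$. To see this, view $t_\omega$ as a multilinear quadratic polynomial in $\omega$.

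- Given all the $b$'s, its constant and linear coefficients are a surjective affine function of the $a$'s.
- Its three quadratic coefficients are $\delta_i^T\Sigma\delta_j$, where $\delta_i$ is the difference between the two sums of $b$ in block $i$. This polynomial map has full rank when all $\delta_i$ equal the last coordinate vector, and hence almost everywhere.

By (F3), all eight teams lie in $\mathcal T$ with positive probability. Let $\mathcal C$ be the set where the density of $(t_\omega)$ on that event is positive. Take a Lebesgue density point $t^0$ of $\mathcal C$, and use the coordinates $u_\omega=\varepsilon_\omega(t_\omega-t^0_\omega)/\rho$. For small $\rho>0$, the set $\mathcal C$ fills a fraction at least $1-\eta^2$ of

$$Q=\Big\{u\in[-1,1]^8:\sum_\omega u_\omega=0\Big\}.$$

Under the uniform law on $Q$, any two coordinates have a joint density bounded above and below on $[-1,1]^2$ by positive absolute constants.

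Let $A_\omega\subset[-1,1]$ be the set of values of $u_\omega$ at which $\mathcal C$ fills at least half of the section of $Q$. Its complement has length at most $C\eta^2$. Put

$$\mathcal T_\omega=\mathcal T\cap\{\varepsilon_\omega(t-t_\omega^0)/\rho\in A_\omega\}.$$

By the definition of $\mathcal C$, the law of the rescaled level on $\mathcal T_\omega$ is equivalent to Lebesgue measure on $A_\omega$. Reweight by a function of $t$ to make this law uniform, and call the resulting probability measure $P_\omega$. All these objects are now fixed.

*Step 2: an affine relation.* We claim that for every $\alpha\le0$ in $\mathbb K$ there are $\alpha'\ne0$ and $\beta$ such that

$$s-\alpha s^*=\beta+\alpha'(s^*+o(1))\quad\text{almost everywhere on }\mathcal T_{000}. \tag{10}$$

Let $s'=s-\alpha s^*$. By (F4), choose $\beta_\omega<\beta'_\omega$ with

$$P_\omega(s'\le\beta_\omega)=P_\omega(s'>\beta'_\omega)=\eta,$$

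and put $\lambda=\max_\omega(\beta_\omega'-\beta_\omega)$. The variable $\mathrm{st}\big(\varepsilon_\omega(s'-\beta_\omega)/\lambda\big)$ is determined by countably many cuts. Since $\mathcal T$ is thin, this variable agrees almost everywhere on $\mathcal T$ with a Borel function $g_\omega$ of the rescaled level. The function $g_\omega$ is finite outside a subset of $[-1,1]$ of length $C\eta$.

By (9), the sum $\sum_\omega\varepsilon_\omega(s'(I_\omega)-\beta_\omega)/\lambda$ is the same for all cubes. It is finite, because all eight terms are finite with positive probability. Let $c$ be its standard part. Then almost every $u\in\mathcal C$ has the following property:

$(*)$ If seven of the values $g_\omega(u_\omega)$ are finite, then all eight are finite and their sum is $c$.

In particular, the sum equals $c$ on a fraction at least $1-C\eta$ of $Q$.

Fix $|h|\le1$ and $\omega\ne\omega'$. Compare two points of $Q$ that agree except in the coordinates $(u_\omega,u_{\omega'})$, which equal $(x+h,x')$ in one and $(x,x'+h)$ in the other. For all admissible $(x,x')$ outside a set of area $C\eta$, we get

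$$g_\omega(x+h)-g_\omega(x)=g_{\omega'}(x'+h)-g_{\omega'}(x'),$$

with all values finite. The admissible $x$ form an interval of length at least $1$. So there is one number $\Psi(h)$ that equals each of these increments outside a set of $x$ of length $C\eta$.

The function $\Psi$ is measurable, being a median. If $h,h',h+h'\in[-1,1]$, we can choose $x$ outside the three relevant exceptional sets, which gives $\Psi(h+h')=\Psi(h)+\Psi(h')$. A measurable, locally additive function is linear, so $\Psi(h)=\theta h$ for some real $\theta$.

It follows that $g_\omega(x)-\theta x$ takes equal values on all pairs at distance at most $1$, outside a set of area $C\eta$. Apply this on the overlapping intervals $[-1,0]$, $[-\frac12,\frac12]$ and $[0,1]$. We obtain constants $c_\omega$ such that $g_\omega(x)=\theta x+c_\omega$ outside a set of length $C\eta$. Necessarily $\sum c_\omega=c$.

For almost every $x\in A_\omega$, the section of $\mathcal C\cap Q$ at $u_\omega=x$ contains a point that satisfies $(*)$ and whose other seven coordinates avoid these exceptional sets. Hence $g_\omega(x)=\theta x+c_\omega$ almost everywhere on $A_\omega$.

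For an index $\omega$ attaining $\lambda$, each of the events $\varepsilon_\omega g_\omega\le0$ and $\varepsilon_\omega g_\omega\ge1$ has $P_\omega$-measure at least $\eta$. So $\theta\ne0$. Taking $\omega=000$ gives (10), with $\alpha'=\lambda\theta/\rho$.

*Step 3: the sign of the slope.* Apply (10) with $\alpha=0$, and call the resulting slope $\alpha_0$. If $\alpha_0>0$, we are done.

Suppose instead that $\alpha_0<0$. Two independent teams from $\mathcal T_{000}$ almost surely have different levels, so

$$f/f^*=\alpha_0(1+o(1))<0.$$

By (F4), choose $\alpha\in\mathbb K$ such that $f/f^*>\alpha$ with probability exactly $\frac12$ for these teams. Then $\alpha<0$, so (10) applies to this $\alpha$ as well. It gives $f/f^*-\alpha=\alpha'(1+o(1))$, which almost surely has the sign of $\alpha'$. This contradicts the choice of $\alpha$. ∎

### 7.7 Proof of Corollary 1

Let $m_*=L(L-1)/\ln\frac1{1-2\epsilon}$, so that $m_*/L\to\infty$. For fixed $c>0$ and $m=\lceil cm_*\rceil$,

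$$q^2=\exp\big(-(1+o(1))L(L-1)/m\big)=(1-2\epsilon)^{(1+o(1))/c}.$$

Uniformly in $\epsilon\le\epsilon_0$, the ratio $\big(1-(1-2\epsilon)^{1/c}\big)/(2\epsilon)$ is bounded away from $1$. It lies above $1$ if $c<1$ and below $1$ if $c>1$. By part 3 of Theorem 2, eventually $\mathcal E>\epsilon$ in the first case and $\mathcal E<\epsilon$ in the second. Since $\mathcal E$ is nonincreasing in $k$, the claim follows. ∎
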